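# The sharp radius of strong basins of attraction for non-convex sparse spike estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from the solution gradient descent can be initialized when the positions of $k$ spikes in $\mathbb R^d$ are estimated from $m$ random Gaussian Fourier measurements. For separation $\epsilon$ and resolution $\lambda$, the known radius of linear convergence is at most $\min(\epsilon/4,\lambda/d)$. We show that, for well-separated spikes and $m\gg k^2d\,\mathrm{polylog}(k)$, the true radius is
$$(1+o(1))\min\Big((2-\sqrt2)\,\epsilon,\ \lambda\sqrt{\log(m/d)}\Big),$$
uniformly in $k$ and $d$. The lower bound is non-asymptotic and already applies with $kd\,\mathrm{polylog}(k)$ measurements. The upper bound gives initializations from which the descent fails.

## 1 Introduction

A sum of spikes $x_0=\sum_{i=1}^k\delta_{t_i}$ on $\mathbb R^d$ is observed through $y=Ax_0\in\mathbb C^m$, where
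$$(Ax)_l=\frac{c(\omega_l)}{\sqrt m}\int e^{-\mathrm i\langle\omega_l,s\rangle}\,dx(s).$$
The frequencies $\omega_l$ are independent, with density proportional to $c(\omega)^{-2}e^{-\lambda^2|\omega|^2/2}$, and $|\cdot|$ is the Euclidean norm. We allow both the weights $c(\omega)=(1+\lambda^2|\omega|^2/d)^{-1}$ used in [1] and $c\equiv1$. The positions are $\epsilon$-separated: $|t_i-t_j|\ge\epsilon$ for $i\ne j$.

Let $\phi(s_1,\dots,s_k)=\sum_i\delta_{s_i}$. The vector $\theta^*=(t_1,\dots,t_k)$ is estimated by the iterations
$$\theta_{n+1}=\theta_n-\tau\nabla g(\theta_n),\qquad g(\theta)=|A\phi(\theta)-y|^2.\tag{1}$$
Since $g$ is not convex, one asks which balls $\Lambda_\beta=\{\theta:|\theta-\theta^*|<\beta\}$ consist of successful initializations.

Explicit basins were obtained in [2, 3] under a restricted isometry property (RIP), which [4] establishes for $m$ of order $k^2d$ up to logarithms. The closest work is that of Traonmilin, Aujol, Bénard and Leclaire [1], in the same noiseless setting with unit amplitudes. Their Theorem 3.2 gives linear convergence for a radius of at most $\min(\epsilon/4,\lambda/d)$, and their Remark 3.1 conjectures that the factor $1/d$ can be removed. For one spike, they find that strong convexity extends to radius $\lambda(1-O(m^{-1/2}))$, and they interpret this as the size of the basin.

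Related guarantees concern low-pass deconvolution [5], variable projection [6] and separable least squares [7]. The last two also certify regions of convexity. Spurious extrema caused by random Fourier sampling were observed numerically in [8]. For the EM algorithm on Gaussian mixtures, the optimal radius per component is about half the separation [9, 10]. We know of no sharp result for (1).

### Contributions

Throughout, $L=\log(m/d)$, $\kappa=2-\sqrt2$ and
$$\beta_0=\min\big(\kappa\epsilon,\ \lambda\sqrt L\big).$$

- In Section 3, we prove linear convergence with a constant step size far outside the region of convexity. The factor $1/d$ disappears, and a number of measurements nearly linear in $kd$ suffices.
- In Section 4, we find initializations at distance $(1+o(1))\beta_0$ from which the descent never enters $\Lambda_{\beta_0}$. This matches the lower bound, including both leading constants. In particular, the basin of one spike does not saturate at $\lambda$: its radius tends to infinity with $m/d$.

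## 2 Tools

**Definition 2.1.** As in [1], a set $\Lambda\ni\theta^*$ is a *strong basin of attraction* if, for all sufficiently small $\tau>0$ and all $\theta_0\in\Lambda$, the iterates (1) stay in $\Lambda$ and converge to $\theta^*$ at a linear rate. We write $\beta^*$ for the supremum of the $\beta$ such that $\Lambda_\beta$ is contained in a strong basin.

The letters $C,C_0,c_0,c_1$ denote positive universal constants, and $C,c_0$ may change between occurrences. Theorems are stated for general $\lambda$. In lemmas and proofs we rescale to $\lambda=1$, which divides $\tau$ by $\lambda^2$. We assume there that
$$L\ge3,\qquad\epsilon\ge1000,\qquad\mu:=\epsilon^4e^{-\epsilon^2/100}\le10^{-3}/k.\tag{2}$$
The last two conditions follow from $\epsilon\ge C\sqrt{\log 2k}$. When $k=1$, $\epsilon$ may be taken arbitrarily large.

Let $\pi$ be the standard Gaussian measure, $Z=\int c^{-2}d\pi\in[1,6]$ and $w=Zc^2\le6$. The frequencies have law $w^{-1}\pi$. For functions of $\omega$, set
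$$\langle x,x'\rangle_m=\frac1m\sum_{l=1}^mw(\omega_l)\operatorname{Re}\big(x(\omega_l)\overline{x'(\omega_l)}\big),\qquad\langle x,x'\rangle_\pi=\operatorname{Re}\int x\overline{x'}\,d\pi=\mathbb E\langle x,x'\rangle_m.$$
We call $\chi_{z,s}(\omega)=\langle\omega,z\rangle e^{-\mathrm i\langle\omega,s\rangle}$ an *atom*.

**Lemma 2.1.** *Let $U\subset\mathbb R^d$ be covered by $e^H$ unit balls, with $H\ge dL$. Let $T$ be the convex hull of $\{\chi_{z,s}:|z|\le1,\ s\in U\}$. With probability at least $1-e^{-dL}$,*
$$\sup_{x\in T}\big|\|x\|_m-\|x\|_\pi\big|\le\eta:=C_0L^2\sqrt{H/m}.$$

*Proof.* See Appendix A. □

Suppose that the spikes lie in a fixed set $\mathcal T$ covered by $N$ unit balls, and put $D=d+(\log N)/L$. The set $U=\mathcal T+\overline B(0,2\sqrt L)$ is covered by $N(3+4\sqrt L)^d\le e^{DL}$ unit balls. We denote by $\mathcal E$ the corresponding event of Lemma 2.1, for which
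$$\eta=C_0L^{5/2}\sqrt{D/m}.$$

For $u,v\in(\mathbb R^d)^k$, define
$$Y_{v,u}=\sum_i\chi_{u_i,t_i+v_i},\qquad X_v=\int_0^1Y_{\sigma v,v}\,d\sigma,\qquad f(v)=\frac Z2\,g(\theta^*+v).$$
Then $f(v)=\frac12\|X_v\|_m^2$ and $\langle\nabla f(v),u\rangle=\langle X_v,Y_{v,u}\rangle_m$. The same identities hold for $\bar f=\mathbb Ef$ with $\langle\cdot,\cdot\rangle_\pi$. Writing $K(t)=e^{-|t|^2/2}$ and $t_{ij}=t_i-t_j$, we have
$$\bar f(v)=\sum_i\big(1-K(v_i)\big)+\sum_{i<j}P_{ij},$$
$$P_{ij}=K(t_{ij}+v_i-v_j)-K(t_{ij}+v_i)-K(t_{ij}-v_j)+K(t_{ij}).$$

Call $v$ *admissible* if $|v|\le\min(0.6\epsilon,2\sqrt L)$. If $|v|\le0.6\epsilon$, then $|v_i|+|v_j|\le0.85\epsilon$ for $i\neq j$. For $|z|\ge\sqrt2$ we have $\|\nabla^2K(z)\|\le|z|^2K(z)$, and this bound decreases with $|z|$. Hence, on the parallelogram spanned by the four arguments in $P_{ij}$,
$$\|\nabla^2K\|\le E_{ij}:=\epsilon^2e^{-(\epsilon-|v_i|-|v_j|)^2/2}\le\mu/\epsilon^2,\qquad\text{so that}\quad|P_{ij}|\le E_{ij}|v_i||v_j|.\tag{3}$$

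**Lemma 2.2.** *Assume $\mathcal E$ and $\eta\sqrt k\le1$. Let $u,u'$ each have at most $n\le k$ nonzero blocks. Let $x$ be either $X_u$ with $u$ admissible, or $Y_{v,u}$ with $v$ admissible. Let $x'$ be associated with $u'$ in the same way. Then*
$$|\langle x,x'\rangle_m-\langle x,x'\rangle_\pi|\le10\eta\sqrt n\,|u||u'|.$$

*Proof.* We have $\langle\chi_{z,s},\chi_{z',s'}\rangle_\pi=-\langle z,\nabla^2K(s-s')z'\rangle$. So (2) and (3) give $\|x\|_\pi\le2|u|$, and likewise for $x'$. Since $\sum_i|u_i|\le\sqrt n|u|$, the functions $x_\pm=x/(2|u|)\pm x'/(2|u'|)$ are limits, pointwise and in $L^2(\pi)$, of elements of $\sqrt n\,T$. They satisfy $\|x_\pm\|_\pi\le2$, hence
$$\big|\|x_\pm\|_m^2-\|x_\pm\|_\pi^2\big|\le\eta\sqrt n(4+\eta\sqrt n)\le5\eta\sqrt n.$$
Polarization concludes. □

If only one spike is displaced, by $t$, then $f$ equals
$$F(t)=K_m(0)-K_m(t),\qquad K_m(t)=\frac1m\sum_lw(\omega_l)\cos\langle\omega_l,t\rangle.$$
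Lemma 2.2 with $k=1$ gives, for $|t|\le2\sqrt L$,
$$|F(t)-1+K(t)|\le5\eta|t|^2,\qquad|\nabla K_m(t)-\nabla K(t)|\le10\eta|t|.\tag{4}$$

## 3 Lower bound on the radius of strong basins of attraction

In place of convexity, we show that the gradient is correlated with $\theta-\theta^*$. This type of condition is familiar from phase retrieval [11]. We start with the mean functional. Put $\psi_i=|v_i|^2K(v_i)$ and $\psi=\sum_i\psi_i$.

**Lemma 3.1.** *If $|v|\le\kappa\epsilon-\frac2\epsilon\log(20k\epsilon^2)$, then*
$$\langle\nabla\bar f(v),v\rangle\ge\max\Big(\tfrac12\psi,\ \tfrac14|\nabla\bar f(v)|^2\Big).$$

*Proof.* See Appendix B. □

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Let $m\ge21d$ and $\epsilon\ge C\lambda\sqrt{\log2k}$. Let $\mathcal T\subset\mathbb R^d$ be covered by $N$ balls of radius $\lambda$, and let $D=d+(\log N)/L$. Suppose that $\beta>0$ satisfies*
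$$\beta\le\kappa\epsilon-\frac{2\lambda^2}\epsilon\log\frac{20k\epsilon^2}{\lambda^2},\qquad\frac{\beta^2}{\lambda^2}\le\min\Big(\log\frac mD,\ 2\log\frac m{kD}\Big)-10\log L-C.\tag{5}$$
*Then, with probability at least $1-(d/m)^d$, the ball $\Lambda_\beta$ is a strong basin of attraction for every $\epsilon$-separated $\theta^*\in\mathcal T^k$. More precisely, for all $\theta_0\in\Lambda_\beta$ and $0<\tau\le\lambda^2/36$,*
$$|\theta_{n+1}-\theta^*|^2\le\Big(1-\frac{\tau}{12\lambda^2}\,e^{-|\theta_n-\theta^*|^2/(2\lambda^2)}\Big)|\theta_n-\theta^*|^2.\tag{6}$$

*Proof.* See Appendix B. □

For a fixed configuration, take $\mathcal T=\{t_1,\dots,t_k\}$, so that $D\le2d$ when $m\ge kd$. The radius $\beta=\lambda$ is then allowed as soon as $m\ge Ckd\log^5(2k)$. This removes the factor $1/d$, as conjectured in [1], and larger $m$ gives larger radii. To cover all configurations in a ball of radius $R_0$ at once, one can use $D\le d(1+\log(1+2R_0/\lambda))$.

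**Remark 3.1.** Theorem 3.2 of [1] is deterministic once the RIP is assumed, whereas Theorem 3.1 concerns the random model directly. Our separation hypothesis has the order already needed there. Indeed, the radius in [1] is positive only if the kernel coherence satisfies $(k-1)\mu_h<1$, which forces $\epsilon\ge\lambda\sqrt{2\log(k-1)}$ for $k\ge2$.

## 4 A matching upper bound

Loss of convexity does not imply failure of the descent. We prove failure with an energy barrier.

**Lemma 4.1.** *Suppose that $|v^0|>r$ and $f(v^0)<\min_{|v|=r}f(v)$. If $\theta_0=\theta^*+v^0$ and $\tau\le1/\mathrm{Lip}(\nabla g)$, then $|\theta_n-\theta^*|>r$ for all $n$.*

*Proof.* The gradient of the trigonometric polynomial $g$ is globally Lipschitz. By the descent lemma, $g\le g(\theta_n)$ on the segment $[\theta_n,\theta_{n+1}]$. The polygonal path through the iterates therefore never meets the sphere of radius $r$. □

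The next lemma bounds the height of the barrier in terms of a single spike.

**Lemma 4.2.** *Assume $\mathcal E$, $\eta\sqrt k\,L\le10^{-3}$ and $200\le r\le\min(0.6\epsilon,2\sqrt L)$. Then*
$$\min_{|v|=r}f(v)\ge\min_{|t|=r}F(t)-Ck\big(\epsilon^6e^{-(\epsilon-r)^2}+\eta^2L\big).$$

*Proof.* See Appendix C. □

Beyond radius $\sqrt L$, the sampling fluctuations of $F$ dominate the variation of its mean. They produce lower values on larger spheres, in every dimension.

**Lemma 4.3.** *Fix $0<\delta\le1/200$ and let $r=(1+\delta)\sqrt L$. If $L$ exceeds a constant depending only on $\delta$, then with probability at least $1-3\delta$ there is $t$ with $r<|t|\le(1+\delta)r$ and*
$$F(t)\le\min_{|s|=r}F(s)+K(r)-r^{-5}e^{-L/2}.$$

*Proof.* See Appendix C. □

**Theorem 4.1 (Sharp radius).** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. Fix $\theta^*$, let $\epsilon=\min_{i\ne j}|t_i-t_j|$ (with $\epsilon=\infty$ if $k=1$), and assume*
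$$\epsilon\ge C_\delta\lambda\sqrt{\log2k},\qquad m\ge C_\delta k^2d\log^{18}(2k).$$
*With probability at least $1-\delta$, both statements below hold.*

1. *The ball $\Lambda_{(1-\delta)\beta_0}$ is a strong basin of attraction, with the contraction (6).*
2. *There is $\theta_0$ with $|\theta_0-\theta^*|\le(1+\delta)\beta_0$ such that $|\theta_n-\theta^*|>\beta_0$ for all $n$ and all $\tau\le1/\mathrm{Lip}(\nabla g)$.*

*In particular,*
$$1-\delta\ \le\ \frac{\beta^*}{\min\big((2-\sqrt2)\epsilon,\ \lambda\sqrt{\log(m/d)}\big)}\ \le\ 1+\delta.$$

*Proof.* See Appendix C. □

**Remark 4.1.** The two constants can be read informally as follows, with $\lambda=1$. A spike at distance $r$ from its target is attracted with strength about $e^{-r^2/2}$. Sampling fluctuations have size about $\sqrt{d/m}$, and they take over at $r=\sqrt L$. The spike can also push a correctly placed neighbour aside by about $e^{-(\epsilon-r)^2/2}$. The resulting dipole attracts it with strength about $e^{-(\epsilon-r)^2}$, which takes over at $r=(2-\sqrt2)\epsilon$.

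## 5 Conclusion

For well-separated spikes, the radius of linear convergence is governed by the competition between $(2-\sqrt2)\epsilon$ and $\lambda\sqrt{\log(m/d)}$. It can exceed the radius of convexity by an arbitrarily large factor.

The universal constants and the powers of logarithms have not been optimized. For $m$ between $kd$ and $k^2d$, up to logarithms, we prove the lower bound only, and we do not know whether the term $2\log(m/(kD))$ in (5) is needed for convergence. Noise and unknown amplitudes are not treated.

## A Proof of Lemma 2.1

We follow the scheme of Rudelson and Vershynin [12], which combines symmetrization, Maurey's empirical method and chaining. To avoid losses in $d$, we replace the supremum norm on $\mathbb C^{2m}$ by
$$\|x\|_*^2=\frac1d\max_{\#I=d}\sum_{l\in I}|x_l|^2.$$
Note that $|x|\le\sqrt{2m}\|x\|_*$, and that $|x_l|\le\|x\|_*$ outside the $d$ largest coordinates.

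**Step 1: symmetrization.** Let $\|\cdot\|_{m}'$ be built from an independent sample $\omega_{m+1},\dots,\omega_{2m}$. We claim that, for each fixed $x\in T$,
$$\mathbb P\big(\big|\|x\|_m'-\|x\|_\pi\big|\le\eta/2\big)\ge1/2.$$
If $\|x\|_\pi\le\eta/2$, this follows from Markov's inequality. Otherwise $\|x\|_\pi^2\ge e^{-L}$. By convexity, $\int e^{|x|^2/4}d\pi\le\sqrt2$, so
$$\int|x|^4d\pi\le8L\|x\|_\pi^2+Ce^{-L}\le CL\|x\|_\pi^2.$$
Thus $\mathbb E(\|x\|_m'-\|x\|_\pi)^2\le\operatorname{Var}(\|x\|_m'^2)/\|x\|_\pi^2\le CL/m\le\eta^2/8$, which proves the claim.

Identify $x\in T$ with the vector $(\sqrt{w(\omega_l)}\,x(\omega_l))_{l\le2m}$. For independent random signs $\sigma_l$, put $S_x=\sum_{l\le m}\sigma_l(|x_l|^2-|x_{m+l}|^2)$. We have $\|x\|_m+\|x\|_m'\ge|x|/\sqrt m$. By the claim and a random exchange of $\omega_l$ with $\omega_{m+l}$, the failure probability is at most
$$2\,\mathbb P\Big(\exists x\in T:\ |S_x|>\tfrac12C_0L^2\sqrt H\,|x|\Big).\tag{7}$$

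**Step 2: the frequencies.** For $|z|=1$, Cauchy–Schwarz and $\int c^{-4}d\pi\le188$ give $\mathbb Ee^{\langle\omega,z\rangle^2/8}\le17$. Apply Chernoff's bound, with a union over the $\binom{2m}d\le(2e^{L+1})^d$ sets $I$ and over a $1/2$-net of the sphere of size $5^d$. With probability at least $1-e^{-2dL}$,
$$\|(\langle\omega_l,z\rangle)_l\|_*\le C\sqrt L\,|z|\quad\text{for all }z.\tag{8}$$
Fix such frequencies. Then $\|x\|_*\le C\sqrt L$ on $T$.

**Step 3: covering numbers.** We show that, for integers $1\le n\le4e^L$,
$$T\text{ is covered by }e^{CnH}\text{ balls of }\|\cdot\|_*\text{-radius }CL/\sqrt n.\tag{9}$$

First consider atoms. Approximate $(z,s)$ within $e^{-L}$ by $(z',s')$ in a net of size $e^{CH}$. By (8), replacing $z$ by $z'$ costs at most $C\sqrt Le^{-L}$. Let $I$ index the $d$ largest values of $|\langle\omega_l,s-s'\rangle|$. Outside $I$ these values are at most $C\sqrt Le^{-L}$, so the restriction of $\chi_{z',s}-\chi_{z',s'}$ to $I^c$ has norm at most $CLe^{-L}$.

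The restriction to $I$ is a $d$-sparse vector of norm at most $C\sqrt L$. Such vectors have a $C\sqrt Le^{-L}$-net of size $\binom{2m}d(3e^L)^{2d}\le e^{CH}$. So the atoms are covered by $e^{CH}$ balls of radius $CLe^{-L}$.

Next, for atoms $\chi^1,\dots,\chi^n$, let $W=\sum_a\sigma_a\chi^a$ and $p_l^2=\sum_a|\chi_l^a|^2$. Hoeffding's inequality gives $\mathbb E(|W_l|^2-4Lp_l^2)_+\le16e^{-L}p_l^2$. Therefore
$$\mathbb E\|W\|_*^2\le4L\|p\|_*^2+16e^{-L}|p|^2/d\le CL\sum_a\|\chi^a\|_*^2\le CnL^2.$$
Any $x\in T$ is the mean of a random atom. By symmetrization, the average of $n$ independent copies is at expected distance at most $CL/\sqrt n$ from $x$. Replacing each atom by a net point proves (9).

**Step 4: chaining.** Let $|x|,|x'|\le\varrho$. Split $S_x-S_{x'}$ according to the $d$ largest coordinates of $x-x'$. These contribute at most $2\varrho\sqrt d\|x-x'\|_*$, by Cauchy–Schwarz. The remaining coefficients have Euclidean norm at most $C\varrho\|x-x'\|_*$. Hence, for $h\ge d$,
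$$\mathbb P_\sigma\big(|S_x-S_{x'}|>C\varrho\sqrt h\,\|x-x'\|_*\big)\le2e^{-h}.\tag{10}$$

Choose an integer $a_*$ with $e^L\le4^{a_*}<4e^L$. By (9), for $1\le a\le a_*$, the set $T_\varrho=\{x\in T:|x|\le\varrho\}$ contains a $CL2^{-a}$-net of size $e^{C4^aH}$. At level $a=0$ use $\{0\}$. Apply (10) to all pairs from the nets of levels $a-1$ and $a$, with $h$ a large multiple of $4^aH$.

Each link in the chain approximating $x$ then contributes at most $CL\sqrt H\varrho$. The last approximation $x'$ satisfies
$$|S_x-S_{x'}|\le2\varrho\sqrt{2m}\|x-x'\|_*\le CL\sqrt d\,\varrho.$$
Thus $\sup_{T_\varrho}|S_x|\le CL^2\sqrt H\varrho$.

Since $|x|\le C\sqrt{mL}$ on $T$, only $O(L)$ dyadic values $\varrho\ge\sqrt d$ are needed. The bound holds for all of them with probability at least $1-e^{-2dL}$. For $|x|\le\sqrt d$, use $|S_x|\le|x|^2$. For $C_0$ large, (7) is therefore at most $4e^{-2dL}\le e^{-dL}$. □

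## B Proofs for Section 3

### Proof of Lemma 3.1

It suffices to prove, for each pair, that
$$\langle\nabla P_{ij},v\rangle-k|\nabla P_{ij}|^2\ge-\frac{\psi_i+\psi_j}{2k}.\tag{11}$$
Indeed, summing (11) gives $\langle\nabla\bar f,v\rangle\ge\psi/2+k\sum_{i<j}|\nabla P_{ij}|^2$. Each block of variables occurs in $k-1$ pairs, so $|\nabla\bar f|^2\le2\psi+2k\sum_{i<j}|\nabla P_{ij}|^2$. The lemma follows.

By symmetry, assume $a=|v_i|\ge b=|v_j|$.

**Case 1: $b\le1/\epsilon$.** The function $a\mapsto(\epsilon-a)^2/2-a^2/4$ vanishes at $\kappa\epsilon$ and has derivative at most $-\epsilon/2$ on $[0,\epsilon]$. By the hypothesis on $|v|$, its value is at least $\log(20k\epsilon^2)$. Hence
$$E_{ij}\le e\,\epsilon^2e^{-(\epsilon-a)^2/2}\le\frac{e^{-a^2/4}}{7k}.$$
By (3), $|\nabla_{v_i}P_{ij}|\le bE_{ij}$ and $|\nabla_{v_j}P_{ij}|\le aE_{ij}$. Consequently
$$|\langle\nabla P_{ij},v\rangle|\le2abE_{ij}\le\frac{\psi_i+b^2}{7k}\le\frac{\psi_i+\psi_j}{6k},\qquad k|\nabla P_{ij}|^2\le\frac{2\psi_i}{49k}.$$
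These bounds imply (11).

**Case 2: $b>1/\epsilon$.** Put $z_0=t_{ij}+v_i-v_j$, $z_1=t_{ij}+v_i$ and $z_2=t_{ij}-v_j$. The left side of (11) is at least
$$\sum_{p=0}^2\Big(\pm\langle\nabla K(z_p),z_p-t_{ij}\rangle-4k|\nabla K(z_p)|^2\Big),$$
with the sign $+$ for $p=0$ and $-$ otherwise.

Call $z_p$ *far* if $|z_p|^2\ge b^2+\epsilon^2/50$. In that case $|\nabla K(z_p)|\le\epsilon e^{-b^2/2-\epsilon^2/100}$. Since $e^{-b^2/2}\le\epsilon^2\psi_j$, the corresponding term is at least $-2\mu\psi_j$. Both $z_1$ and $z_2$ are far, because their norms are at least $\epsilon-a\ge b+0.15\epsilon$.

Suppose that $z_0$ is not far. We have
$$b^2+(a+b)^2\le\tfrac{3+\sqrt5}2(a^2+b^2)\le0.95\epsilon^2,$$
and therefore
$$-2\langle z_0,z_0-t_{ij}\rangle=|t_{ij}|^2-|z_0|^2-|v_i-v_j|^2\ge0.03\epsilon^2.$$
Also $0.15\epsilon\le|z_0|\le\epsilon$, so $kK(z_0)\le k\mu\le10^{-3}$. The term $p=0$ is then at least $\epsilon^2K(z_0)\big(0.015-4kK(z_0)\big)\ge0$.

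In all cases the sum is at least $-6\mu\psi_j$, and (11) follows from (2). □

### Proof of Theorem 3.1

Work on $\mathcal E$, which does not depend on $\theta^*\in\mathcal T^k$. For $C$ large, (5) implies $\beta^2\le L$ and
$$40\eta\sqrt L+40000\,k\eta^2\le e^{-\beta^2/2}.\tag{12}$$
In particular $\eta\sqrt k\le1/200$, and every $v$ with $|v|\le\beta$ is admissible.

Write $v=v'+v''$, where $v'$ keeps the blocks with $|v_i|>1$. There are at most $L$ such blocks, and
$$\psi\ge e^{-\beta^2/2}|v'|^2+e^{-1/2}|v''|^2.$$
We have $X_v=X_{v'}+X_{v''}$ and $Y_{v,v}=Y_{v,v'}+Y_{v,v''}$. Lemma 2.2 and (12) give
$$\begin{aligned}|\langle\nabla f-\nabla\bar f,v\rangle|&\le10\eta\sqrt L|v'|^2+20\eta\sqrt k|v'||v''|+10\eta\sqrt k|v''|^2\\&\le(10\eta\sqrt L+1000k\eta^2)|v'|^2+0.15|v''|^2\le\psi/4.\end{aligned}$$
They also give $|\nabla f-\nabla\bar f|^2\le100k\eta^2|v|^2\le\psi/400$.

Set $\Gamma=\langle\nabla\bar f(v),v\rangle$. By Lemma 3.1,
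$$\Gamma\ge\psi/2,\qquad\langle\nabla f,v\rangle\ge\Gamma/2,\qquad|\nabla f|^2\le9\Gamma.$$
A step $\tau\le1/36$ for $g$ is a step $\tau'=2\tau/Z\in[\tau/3,1/18]$ for $f$. Thus
$$|v-\tau'\nabla f(v)|^2\le|v|^2-\tau'\Gamma+9\tau'^2\Gamma\le|v|^2-\tau\psi/12.$$
Since $\psi\ge|v|^2e^{-|v|^2/2}$, this is (6). The iterates stay in $\Lambda_\beta$ by induction. □

## C Proofs for Section 4

### Proof of Lemma 4.2

By (3) and Lemma 2.2, for $|v|\le r$,
$$\Big|f(v)-\sum_i(1-K(v_i))\Big|\le\big(k\mu/\epsilon^2+5\eta\sqrt k\big)|v|^2\le0.03|v|^2/r^2.\tag{13}$$
In particular $F_r:=\min_{|t|=r}F(t)\le1.03$. Let $|v|=r$, number the spikes so that $v_1$ is the largest block, and put $u=(0,v_2,\dots,v_k)$.

Suppose that $|u|\ge1$. The function $\varphi(x)=1-e^{-x/2}$ is concave and subadditive. If $|v_1|^2\ge10$, then $\sum_i\varphi(|v_i|^2)\ge\varphi(10)+\varphi(1)>1.38$. Otherwise this sum is at least $r^2\varphi(10)/10>2$. In both cases $f(v)>F_r$.

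Suppose now that $|u|<1$, and write
$$f(v)=F(v_1)+f(u)+\langle X_{v-u},X_u\rangle_m.$$
By (4), $|\nabla F|\le2$ on the ball of radius $r$. Since $r-|v_1|\le|u|^2/r$, we get $F(v_1)\ge F_r-|u|^2/100$. By (13), $f(u)\ge|u|^2/3$.

The last term is within $10\eta\sqrt k\,r|u|$ of $\sum_{j>1}P_{1j}$. Using (3) separately for $|v_j|\le1/\epsilon$ and $|v_j|>1/\epsilon$ gives
$$|P_{1j}|\le3\epsilon^3e^{-(\epsilon-r)^2/2}|v_j|+\mu|v_j|^2.$$
Altogether,
$$f(v)\ge F_r+\tfrac14|u|^2-\sqrt k\big(3\epsilon^3e^{-(\epsilon-r)^2/2}+10\eta r\big)|u|.$$
Minimizing over $|u|$ proves the lemma. □

### Proof of Lemma 4.3

Asymptotic notation refers to $r\to\infty$ with $\delta$ fixed, and is uniform in $d$. We use Dudley's bound, Sudakov's minoration, Gaussian concentration and Slepian's inequality in their standard forms [13].

Put $\xi=\sqrt m(K_m-K)$ and $\ell=\sqrt d\,r^{-5}$. Since $F=K_m(0)-K-\xi/\sqrt m$, it suffices to find $t$ with
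$$r<|t|\le(1+\delta)r,\qquad\xi(t)\ge\max_{|s|=r}\xi(s)+\ell.\tag{14}$$

**Step 1: a Gaussian field.** Define $\Psi(|t|^2)=\int w\cos\langle\omega,t\rangle\,d\pi$. Without weights, $\Psi(x)=e^{-x/2}$. With weights, the identity $(1+a)^{-2}=\int_0^\infty ye^{-y(1+a)}dy$ gives
$$\Psi(x)=Z\int_0^\infty ye^{-y}(1+2y/d)^{-d/2}\exp\Big(-\frac{x}{2(1+2y/d)}\Big)dy.$$
In both cases $\Psi$ is positive, decreasing and convex. Uniformly in $d$,
$$\Psi(0)\le6,\qquad\Psi(0)-\Psi(1/4)\ge c_0,\qquad\Psi(x)\le Ce^{-c_0\sqrt x}.$$
Let $G$ be the smooth centered Gaussian field with covariance
$$\int w\cos\langle\omega,s\rangle\cos\langle\omega,t\rangle\,d\pi=\tfrac12\big(\Psi(|s-t|^2)+\Psi(|s+t|^2)\big).\tag{15}$$
For $a\le2$ and $|z|\le1$, the process $\partial_z^aG(t)$ has bounded variance and is $C$-Lipschitz in $(t,z)$ for the $L^2$ distance. Dudley's bound therefore gives, for $\varrho\ge1$,
$$\mathbb E\sup_{|t|\le\varrho}\big(|G|+|\nabla G|+\|\nabla^2G\|\big)\le C\varrho\sqrt d.\tag{16}$$

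Let $\mathbb S$ be the unit sphere and $M=\max_{u\in\mathbb S}G(ru)$. Choose $q$ with $\mathbb P(M\le q)\ge1-\delta$ and $\mathbb P(M\ge q)\ge\delta$.

**Step 2: a fast perturbation raises the maximum.** Let $R=r^4$, let $G'$ be an independent copy of $G$, and define
$$V(u)=\sqrt{1-R^{-2}}\,G(ru)+R^{-1}G'(Ru),\qquad u\in\mathbb S.$$
Let $u_0$ attain $M$, and consider the cap $\mathcal C=\{u\in\mathbb S:|u-u_0|\le1/R\}$. The tangential gradient of $G(ru)$ vanishes at $u_0$. By (16), its second derivatives along great circles are $O_{\mathbb P}(r^3\sqrt d)$. Hence the first term of $V$ is at least $M-O_{\mathbb P}(\ell)$ throughout $\mathcal C$.

We claim that, conditionally on $G$,
$$\mathbb P\Big(\max_{u\in\mathcal C}G'(Ru)\ge c_1\sqrt d\Big)\ge c_1.$$
For bounded $d$, the single point $u_0$ suffices, since the variance is at least $c_0/2$. For large $d$, a volume argument in the tangent space gives $1.8^{d-1}$ points of $\mathcal C$ at mutual distance at least $1/(2R)$. By (15), the increments of $G'(Ru)$ between these points have variance at least $c_0-o(1)$. Sudakov's minoration and Gaussian concentration then give the claim.

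Put $\Delta=c_1\sqrt d\,r^{-4}$, so that $\ell=o(\Delta)$. For large $r$, we have shown that $\mathbb P(\max V\ge q+\Delta/2)\ge c_1\delta/2$. Choose $J=J(\delta)$ with $(1-c_1\delta/2)^J\le\delta$, and take independent copies $V_1,\dots,V_J$ of $V$.

Let $\mathcal N$ be an $r^{-12}$-net of $\mathbb S$ with $\log\#\mathcal N\le Cd\log r$. By (16), each $V_j$ has Lipschitz constant $O_{\mathbb P}(r^4\sqrt d)$. Hence
$$\mathbb P\Big(\max_{j\le J,\,u\in\mathcal N}V_j(u)\ge q+0.48\Delta\Big)\ge1-\delta-o(1).$$

**Step 3: comparison with larger spheres.** Let $r_j=(1+j\delta/J)r$. For large $r$, $r_j^2\ge r^2+1$. Monotonicity and convexity give
$$\Psi(r_j^2x)\le(1-R^{-2})\Psi(r^2x)+R^{-2}\Psi(R^2x),\qquad x\ge0.$$
So the covariance of $G(r_j\,\cdot)$ is pointwise at most that of $V_j$. Covariances of $G$ between two different spheres are at most $\vartheta=\Psi(\delta^2r^2/J^2)$, which decays exponentially in $r$. All the variances lie in $[\Psi(0)/2,\Psi(0)/2+\vartheta]$.

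Add one common independent $N(0,\vartheta)$ variable to all the $V_j(u)$, $u\in\mathcal N$. Add to the $G(r_ju)$ independent centered Gaussians of variance at most $2\vartheta$, chosen to equalize the variances of the two vectors. Both maxima change by $O_{\mathbb P}(\sqrt{\vartheta d\log r})=o_{\mathbb P}(\ell)$.

For centered Gaussian vectors with equal variances, Slepian's inequality says that smaller covariances give a stochastically larger maximum. Thus
$$\mathbb P\Big(\max_{j\le J,\,u\in\mathcal N}G(r_ju)\ge q+0.45\Delta\Big)\ge1-\delta-o(1).\tag{17}$$

**Step 4: return to $\xi$.** We use a smooth maximum and Gaussian interpolation, as in [14]. Let $\mathcal P$ be either $r\mathcal N$ or $\bigcup_jr_j\mathcal N$, and put $n=3\#\mathcal P$.

On $\mathcal P$ we have $\xi=m^{-1/2}\sum_l\zeta_l$, where the $\zeta_l$ are i.i.d. centered vectors with coordinates bounded by $7$. Let $\Sigma$ be their covariance and let $G_0\sim N(0,\Sigma)$ be independent of them. By (15), $G$ has on $\mathcal P$ the law of $G_0+\gamma K$, with $\gamma$ an independent standard Gaussian. The term $\gamma K$ is $o_{\mathbb P}(\ell)$.

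Fix a smooth nondecreasing function $\Phi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $q'\in\mathbb R$ and $b=(\log n)/\ell$, set
$$h(x)=\Phi\Big(\ell^{-1}\Big(b^{-1}\log\sum_{t\in\mathcal P}e^{bx_t}-q'\Big)\Big).$$
Then $\mathbf 1_{\max x\ge q'+\ell}\le h(x)\le\mathbf 1_{\max x\ge q'-\ell}$. The absolute values of the third partial derivatives of $h$ sum to at most $M_3=C\ell^{-3}\log^2n$.

For $W_\sigma=\sqrt\sigma\,\xi+\sqrt{1-\sigma}\,G_0$, Gaussian integration by parts gives
$$\frac d{d\sigma}\mathbb Eh(W_\sigma)=\frac1{2\sqrt{\sigma m}}\sum_l\mathbb E\langle\nabla h(W_\sigma),\zeta_l\rangle-\frac12\mathbb E\langle\nabla^2h(W_\sigma),\Sigma\rangle.$$
Expand the $l$-th term around $W_\sigma^{(l)}=W_\sigma-\sqrt{\sigma/m}\,\zeta_l$, which is independent of $\zeta_l$. With its prefactor, this term equals
$$\frac1{2m}\mathbb E\langle\nabla^2h(W_\sigma^{(l)}),\Sigma\rangle+O(M_3m^{-3/2}).$$
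Replacing $W_\sigma^{(l)}$ by $W_\sigma$ costs another $O(M_3m^{-3/2})$. Therefore
$$|\mathbb Eh(\xi)-\mathbb Eh(G_0)|\le CM_3/\sqrt m=O\big(r^{15}(\log r)^2e^{-L/2}\big)=o(1).$$

By (17) and the choice of $q$, with probability at least $1-2\delta-o(1)$,
$$\max_{j\le J,\,u\in\mathcal N}\xi(r_ju)\ge q+0.4\Delta,\qquad\max_{u\in\mathcal N}\xi(ru)\le q+0.1\Delta.$$
Finally, (4) with $\mathcal T=\{0\}$ gives $|\nabla\xi|=O(r^6\sqrt d)$ on the ball of radius $r$, with probability $1-o(1)$. Passing from $r\mathcal N$ to $r\mathbb S$ thus costs $O(\ell)=o(\Delta)$. This proves (14). □

### Proof of Theorem 4.1

It suffices to take $\delta\le1/200$ and prove the statement with $7\delta$ in place of $\delta$. Take $\mathcal T=\{t_1,\dots,t_k\}$ and work on $\mathcal E$. By increasing $C_\delta$, we can make $L$ and $\epsilon^2/\log(2k)$ as large as needed.

We have $k\le Ce^{L/2}L^{-9}$. This is clear if $k\le e^{L/4}$. Otherwise $\log2k\ge L/4$, and it follows from the hypothesis on $m$. Hence $D\le2d$ and
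$$\eta\le CL^{5/2}e^{-L/2},\qquad k\eta\le1,\qquad k\eta^2L\le CL^{-3}e^{-L/2},\qquad\eta\sqrt k\,L\le10^{-3}.\tag{18}$$
The two bounds in (5) are at least $(1-\delta)\kappa\epsilon$ and $L-10\log L-C$. So Theorem 3.1 gives the first statement.

For the second, we apply Lemma 4.1 with some $r\ge\beta_0$.

**Case 1: $\kappa\epsilon>(1+2\delta)\sqrt L$.** Take $r=(1+\delta)\sqrt L<\kappa\epsilon$. Then $(\epsilon-r)^2\ge\kappa^2\epsilon^2/2$, so
$$k\epsilon^6e^{-(\epsilon-r)^2}\le e^{-(1-\delta)\kappa^2\epsilon^2/2}\le e^{-(1+\delta)L/2}.$$
The same final bound holds for $K(r)$. With probability at least $1-3\delta$, Lemma 4.3 provides a point $t$. Set $v^0=(t,0,\dots,0)$, so that $f(v^0)=F(t)$. Lemma 4.2 and (18) give
$$\min_{|v|=r}f(v)-f(v^0)\ge e^{-L/2}\big(r^{-5}-CL^{-3}-Ce^{-\delta L/2}\big)>0.$$
Moreover $r<|v^0|\le(1+\delta)^2\beta_0$, as required.

**Case 2: $\kappa\epsilon\le(1+2\delta)\sqrt L$.** Number the spikes so that $t_2-t_1=\epsilon e_0$ with $|e_0|=1$. Writing $K(z)=e^{-z^2/2}$ also for scalars, set
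$$r=\kappa\epsilon,\quad r'=(1+4\delta)r,\quad z=\epsilon-r',\quad b=K(z),\quad v^0=(r'e_0,\ be_0,\ 0,\dots,0).$$
The vector $v^0$ is admissible and $r<|v^0|\le r'+1\le(1+7\delta)\beta_0$. Since $0.4\epsilon\le z\le0.42\epsilon$ and $b\epsilon$ is small,
$$-P_{12}=\int_0^b\big[(z+s)K(z+s)-(\epsilon+s)K(\epsilon+s)\big]ds\ge b\big(zK(z)/2-\epsilon K(\epsilon)\big)\ge2b^2.$$
Thus $\bar f(v^0)\le1+b^2/2-2b^2$. Lemma 2.2 with $n=2$ gives
$$f(v^0)\le1-b^2+C\eta L.$$
On the other hand $(\epsilon-r)^2=r^2/2$. So Lemma 4.2, (4) and (18) give
$$\min_{|v|=r}f(v)\ge1-Ck\epsilon^6e^{-r^2/2}-C\eta L.$$

In the present case $L\ge(1-4\delta)r^2$. Hence both $\eta L$ and $k\epsilon^6e^{-r^2/2}$ are at most $e^{-(1-5\delta)r^2/2}$. Finally,
$$z^2=\tfrac12r^2(1-4\sqrt2\,\delta)^2\le\tfrac12(1-11\delta)r^2,$$
so $b^2\ge e^{-(1-11\delta)r^2/2}$. For large $\epsilon$ this dominates both error terms. Therefore $f(v^0)<\min_{|v|=r}f(v)$, and Lemma 4.1 concludes. □

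## References

[1] Traonmilin, Y., Aujol, J.-F., Bénard, P.-J., Leclaire, A.: On strong basins of attractions for non-convex sparse spike estimation: upper and lower bounds. J. Math. Imaging Vis. (2024)

[2] Traonmilin, Y., Aujol, J.-F.: The basins of attraction of the global minimizers of the non-convex sparse spike estimation problem. Inverse Problems **36**(4), 045003 (2020)

[3] Traonmilin, Y., Aujol, J.-F., Leclaire, A.: The basins of attraction of the global minimizers of non-convex inverse problems with low-dimensional models in infinite dimension. Inf. Inference (2022)

[4] Gribonval, R., Blanchard, G., Keriven, N., Traonmilin, Y.: Statistical learning guarantees for compressive clustering and compressive mixture modeling. Math. Stat. Learn. **3**(2), 165–257 (2021)

[5] Ferreira Da Costa, M., Chi, Y.: Local geometry of nonconvex spike deconvolution from low-pass measurements. arXiv:2208.10073 (2022)

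[6] Kalra, M., Ferreira Da Costa, M., Lee, K.: Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593 (2026)

[7] Michelena, S., Ferreira Da Costa, M., Picheral, J.: Local geometry of least squares for unmixing signals with parameter-dependent dictionaries. arXiv:2605.00585 (2026)

[8] Belhadji, A., Gribonval, R.: Sketch and shift: a robust decoder for compressive clustering. arXiv:2312.09940 (2023)

[9] Zhao, R., Li, Y., Sun, Y.: Statistical convergence of the EM algorithm on Gaussian mixture models. arXiv:1810.04090 (2018)

[10] Segol, N., Nadler, B.: Improved convergence guarantees for learning Gaussian mixture models by EM and gradient EM. arXiv:2101.00575 (2021)

[11] Candès, E.J., Li, X., Soltanolkotabi, M.: Phase retrieval via Wirtinger flow: theory and algorithms. IEEE Trans. Inform. Theory **61**(4), 1985–2007 (2015)

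[12] Rudelson, M., Vershynin, R.: On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. **61**(8), 1025–1045 (2008)

[13] Vershynin, R.: High-Dimensional Probability, Chapters 5, 7 and 8. Cambridge University Press (2018)

[14] Chernozhukov, V., Chetverikov, D., Kato, K.: Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist. **41**(6), 2786–2819 (2013)
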